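# A Short Proof of the Regret Bounds for Diversified Strategies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A mixed strategy is diversified if no action receives more than a prescribed probability. Balcan, Blum, and Chen showed that a multiplicative-weights learner can be kept diversified, by fees or by projection, while retaining its regret bound against every diversified strategy. We give one short, self-contained proof of both guarantees, with the same algorithms, constants, and parameter ranges. It rests on the observation that neither operation ever cuts an action's probability below the cap. The proof needs no accounting of fictitious losses and no Pythagorean inequality for relative entropy. The same observation shows that the fee loop halts, after at most $nT$ passes in total for $n$ actions and $T$ rounds.

**KEYWORDS**

Regret minimization; multiplicative weights; diversified strategies; fees; zero-sum games

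## 1 INTRODUCTION

An investor whose best holding has grown too large is usually told to trim it. For a learning algorithm this advice looks costly, since it takes weight away from the actions that have done best. We give a simple explanation of why it costs nothing in the regret bound, provided the benchmark must itself be diversified.

Suppose that benchmark portfolios may hold at most 10% in any asset. Whenever one of the learner's holdings exceeds 12.5%, an advisor charges a fee that multiplies its weight by 0.8. Even after the fee, the holding exceeds 10%. So the advisor removes only weight that no benchmark portfolio would have kept. Our proof is built on this fact.

In general, a distribution on $n$ actions is *$\epsilon$-diversified* if all its entries are at most $1/(\epsilon n)$. Balcan, Blum, and Chen [2] prove one regret bound for two ways of keeping a learner diversified: fees (their Theorem 2.5) and projection (their Theorem 2.2). They do not label any statement as the main theorem. We take it to be this regret guarantee, on which their learning results depend, and prove both versions in full.

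We first isolate a property of an update, which we call *trimming*, and derive the regret bound from it directly. We then check that projection and fees both have the property. The entire proof is in Sections 2.1 and 2.2. For completeness, Sections 2.3 and 3 recall how the game-theoretic guarantees follow. We do not revisit the results of [2] on random games or communication.

### 1.1 Related Work

The only earlier proof of the fee theorem that we know is the one in [2]. It has three parts. It quotes the multiplicative-weights regret bound for the combined stream of real and fake losses. It splits the totals of the learner and the benchmark into real and fake parts, and shows that the learner's fake loss is at least $1+\gamma$ times the benchmark's, where $\gamma$ is the learning rate. Separately, it proves termination by tracking the gap between the largest and smallest cumulative losses. Here the last two parts are replaced by the observation above, and the regret bound is proved from scratch over the real rounds only.

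The projection bound goes back to Herbster and Warmuth [7], who also describe the projection as clipping and rescaling; see also [1, 8, 12]. These analyses use the generalized Pythagorean inequality for Bregman divergences. We need only an exchange of mass between two actions. For projection alone this saving is modest, and the older method covers arbitrary convex sets. The larger gain is that projection and fees no longer need different regret proofs.

Our scalar estimates and telescoping sum are the classical ones [3, 10]. Garber [4] used the principle that a regret proof survives when projection is replaced by any step that moves no farther from any feasible point; see also [5, 6]. Trimming is an easily checked instance of that principle. Inequality (2) below, once $w$ is normalized, is familiar from the theory of reverse information projections [9]. No result from these papers is assumed.

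## 2 ZERO-SUM GAMES

Let $M$ be a loss matrix with $n$ rows and entries in $[0,1]$, and write $M(P,j)=\sum_i P_iM(i,j)$. For $0<\delta\le1$, let $\mathcal P_\delta$ be the set of $\delta$-diversified distributions on the rows. Relative entropy is $RE(P\parallel q)=\sum_iP_i\ln(P_i/q_i)\ge0$, with $0\ln0=0$.

Fix $\epsilon\in[\frac1n,1]$ and $0<\gamma\le\frac12$, and put

$$c=\frac1{\epsilon n}\ \ge\ \frac1n,\qquad \beta=1-\gamma .$$

Algorithm 1 displays both algorithms of [2]. The columns $j_t$ are arbitrary and may be chosen adaptively.

---

**Algorithm 1** Multiplicative Weights with Projection or Fees [2]

Let $P^{(1)}$ be uniform. In round $t=1,\dots,T$:

1. Play $P^{(t)}$ and observe the column $j_t$.
2. Set $w^{(t)}_i=P^{(t)}_i\beta^{M(i,j_t)}$, and let $\hat P$ be $w^{(t)}$ normalized to sum to 1.
3. Compute $q$ by one of two rules.
   - *Projection.* Let $q$ minimize $RE(q\parallel\hat P)$ over $\mathcal P_\epsilon$.
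   - *Fees.* Start from $q=\hat P$. While some entry exceeds $c/\beta$, *charge* all such rows by multiplying their entries by $\beta$, and renormalize.
4. Set $P^{(t+1)}=q$.

---

One pass of the fee loop is the multiplicative update for a fake loss of 1 on the charged rows and 0 elsewhere. The guarantee to be proved is that, for every $T\ge1$ and every $P\in\mathcal P_\epsilon$,

$$\sum_{t=1}^T M(P^{(t)},j_t)\ \le\ (1+\gamma)\sum_{t=1}^T M(P,j_t)+\frac{RE(P\parallel P^{(1)})}{\gamma}. \tag{1}$$

### 2.1 Multiplicative Weights and Trimming

When weights $w$ are replaced by a distribution $q$, the ratio $w_i/q_i$ measures how much row $i$ has been cut. We ask that the rows ending below the cap be cut the least.

*Definition 2.1.* A positive distribution $q$ is a *trimming* of a positive vector $w$ if every row $i$ with $q_i<c$ attains the minimum of the ratios $w_i/q_i$.

A trimming need not belong to $\mathcal P_\epsilon$.

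**Theorem 2.2.** *If $P^{(t+1)}$ is a trimming of $w^{(t)}$ in every round, then (1) holds.*

*Proof.* Fix $P\in\mathcal P_\epsilon$ and a round $t$. Write $w=w^{(t)}$, $q=P^{(t+1)}$, $r_i=w_i/q_i$, and $\rho=\min_i r_i$. If $P_i>q_i$, then $q_i<c$ and so $r_i=\rho$. Hence $(P_i-q_i)(r_i-\rho)\le0$ for every $i$. Since $P$ and $q$ both sum to 1, adding these inequalities gives

$$\sum_iP_ir_i\ \le\ \sum_iq_ir_i\ =\ \sum_iw_i. \tag{2}$$

Using $\ln x\le x-1$, and the convexity bound $\beta^x\le1-\gamma x$ on $[0,1]$, we get

$$\sum_iP_i\ln r_i\ \le\ \sum_iw_i-1\ \le\ -\gamma\,M(P^{(t)},j_t).$$

Now $\ln r_i=M(i,j_t)\ln\beta+\ln P_i^{(t)}-\ln P_i^{(t+1)}$, so summing over $t$ telescopes:

$$\gamma\sum_{t=1}^TM(P^{(t)},j_t)\ \le\ \ln\frac1\beta\,\sum_{t=1}^TM(P,j_t)+\sum_iP_i\ln\frac{P_i^{(T+1)}}{P_i^{(1)}}.$$

The last sum equals $RE(P\parallel P^{(1)})-RE(P\parallel P^{(T+1)})$, which is at most $RE(P\parallel P^{(1)})$. Also $\ln\frac1\beta=\sum_{k\ge1}\gamma^k/k\le\gamma+\gamma^2$ because $\gamma\le\frac12$. Dividing by $\gamma$ gives (1). □

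It remains to check that the two rules produce trimmings. We begin with projection.

**Theorem 2.3** ([2, Theorem 2.2]). *Under the projection rule, $P^{(t)}\in\mathcal P_\epsilon$ for all $t$, and (1) holds.*

*Proof.* Membership holds by construction. Let $q$ be the projection in some round, with weights $w$, and suppose that $q_i<c$ and $q_i/w_i<q_k/w_k$. Moving a small mass $\delta>0$ from row $k$ to row $i$ stays within $\mathcal P_\epsilon$. The derivative of the objective with respect to $\delta$ is

$$\ln\frac{q_i+\delta}{w_i}-\ln\frac{q_k-\delta}{w_k},$$

which is negative for all small $\delta>0$. This contradicts minimality. So every row with $q_i<c$ maximizes $q_i/w_i$. That maximum is positive, so $q$ is positive and is a trimming of $w$. Apply Theorem 2.2. □

### 2.2 Trimming by Fees

For fees, both conclusions come from the observation in the introduction.

**Theorem 2.4** ([2, Theorem 2.5], with an explicit count of passes). *Under the fee rule:*

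*(a) the loop makes at most $nT$ passes during the first $T$ rounds, and $P^{(t)}\in\mathcal P_{(1-\gamma)\epsilon}$ for all $t$;*

*(b) inequality (1) holds.*

*Proof.* A charge takes an entry above $c/\beta$ to one above $c$, and renormalizing only increases entries. Therefore, at every stage of the loop,

$$\text{a row with } q_i\le c \text{ has not been charged in the current round.} \tag{$*$}$$

(a) Let $L_i$ be the cumulative loss of row $i$ plus the number of times it has ever been charged, so that $q_i\propto\beta^{L_i}$. A row with the largest $L_i$ has $q_i\le1/n\le c$, so by $(*)$ it has not been charged in this round. Thus the loop never raises $\max_iL_i$, and all $L_i$ stay in $[0,T]$ through round $T$. Each pass adds 1 to some $L_i$, so there are at most $nT$ passes. The uniform start and the exit condition give $P^{(t)}_i\le c/\beta$, as required.

(b) If row $i$ is charged $k_i$ times in round $t$, then $w^{(t)}_i/q_i\propto\beta^{-k_i}$. By $(*)$, the rows with $q_i<c$ have $k_i=0$, so they minimize this ratio. Thus the positive distribution $q$ is a trimming of $w^{(t)}$. Apply Theorem 2.2. □

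The extension in [2] to an advisor who inspects only every $k$ rounds is also covered. Normalizing without charging is a trimming, so (1) still holds. Each uninspected update multiplies a probability by at most $1/\beta$, and at most $k-1$ of them occur consecutively. Hence $P^{(t)}\in\mathcal P_{(1-\gamma)^k\epsilon}$.

### 2.3 How good is the average play?

The deductions here follow [2], and we claim no novelty for them. Let

$$v_\epsilon=\min_{P\in\mathcal P_\epsilon}\max_QM(P,Q),\qquad \Delta=\gamma+\frac{\ln(1/\epsilon)}{\gamma T},$$

where $Q$ ranges over distributions on columns and $M(P,Q)=\sum_jQ_jM(P,j)$. Every $P\in\mathcal P_\epsilon$ has $RE(P\parallel P^{(1)})=\sum_iP_i\ln(nP_i)\le\ln(1/\epsilon)$. So (1) bounds the average regret by $\Delta$.

Run the projection rule against best responses. Let $\bar P$ and $\bar Q$ be the players' average strategies, and put $a=\min_{P\in\mathcal P_\epsilon}M(P,\bar Q)$. Then

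$$a\le v_\epsilon\le\max_QM(\bar P,Q)\le\frac1T\sum_{t=1}^TM(P^{(t)},j_t)\le(1+\gamma)a+\frac{\ln(1/\epsilon)}{\gamma T}\le a+\Delta. \tag{3}$$

Both averages therefore guarantee $v_\epsilon$ to within $\Delta$. Taking $\gamma=\sqrt{\ln(1/\epsilon)/T}$ gives $\Delta=2\sqrt{\ln(1/\epsilon)/T}$, which is [2, Theorem 2.3]. If this $\gamma$ exceeds $\frac12$, the claimed error exceeds 1 and there is nothing to prove. If $\epsilon=1$, play is uniform for every $\gamma$, and we let $\gamma\to0$.

Next, suppose at least $\epsilon n$ rows satisfy $M(i,\bar Q)<v_\epsilon-\gamma$. The uniform distribution on them lies in $\mathcal P_\epsilon$, so $a<v_\epsilon-\gamma$. Substituting in (3) gives

$$T<\frac{\ln(1/\epsilon)}{\gamma^2(1+\gamma-v_\epsilon)}.$$

Once $T$ reaches this value, fewer than $\epsilon n$ such rows exist. This is [2, Theorem 2.4].

## 3 GENERAL-SUM GAMES

Our proof uses a column only as a vector in $[0,1]^n$. It therefore applies to each of $k$ players with $n$ actions and costs in $[0,1]$, each running Algorithm 1 on its vector of expected costs. The rest is Roughgarden's argument [11], as adapted in [2].

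Write $cost=\sum_i cost_i$, and suppose the game is $(\lambda,\mu)$-smooth with $\mu<1$. This means that

$$\sum_i cost_i(s_i^*,\mathbf s_{-i})\le\lambda\,cost(\mathbf s^*)+\mu\,cost(\mathbf s)$$

for all pure profiles $\mathbf s,\mathbf s^*$, and hence, by averaging, for all mixed profiles. Let $\mathbf s^{(t)}$ be the profile played in round $t$, and let $\mathbf s^*$ be any $\epsilon$-diversified profile. Adding the players' regret bounds and applying smoothness yields

$$\frac{1-\mu}{T}\sum_{t=1}^Tcost(\mathbf s^{(t)})\le\lambda\,cost(\mathbf s^*)+k\Delta .$$

Only the bound $\Delta$ on average regret was used, so this is [2, Theorem 3.6]. An equilibrium in diversified strategies has no regret against such strategies. The case $T=1$, $\Delta=0$ thus bounds the diversified price of anarchy by $\lambda/(1-\mu)$, which is [2, Theorem 3.5].

## 4 CONCLUSION

Projection and fees satisfy the same regret bound for the same reason: the rows that end below the cap are the ones cut least. This gives the linear inequality (2), from which the bound follows by one telescoping sum. It also explains the fee threshold $1/((1-\gamma)\epsilon n)$, which is exactly the level that one charge brings down to the cap.
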